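# Simultaneous inference for the mean of repeated functional data beyond oracle efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ subjects contributes a fixed number $m\ge2$ of dependent curves with a common mean, observed with error at $N$ equally spaced points. Cao and Wang proved that a spline estimator of the mean is asymptotically as good as the average of the error-free curves. We improve on this oracle by using differences between visits as control variates.

Assume fourth moments, a central limit theorem for the subject averages, a mean of Hölder smoothness $r>1/2$, and $N\gg n^{1/(2r)}\ln n$. The adjusted estimator then has a Gaussian limit in $C[0,1]$ that attains the local minimax bound of the model with a common continuous mean. Its covariance is smaller than the oracle's unless an explicit balance condition holds, and it can vanish.

For sub-Gaussian data whose subject averages are predictable from the differences with exponent $a\in[0,1]$, the minimax rate in the supremum norm is
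$$N^{-r}+\{\ln(nN)/(nN)\}^{r/(2r+1)}+n^{-1/2}(n\wedge N)^{-a/2}.$$
If in addition the errors are nondegenerate and $n^{1/(2r)+\epsilon}\le N\le n^\gamma$, a band that does not use $a$ is asymptotically exact, with width within a factor $\ln^{3/2}n$ of this rate. For $a>0$ it is polynomially narrower than $n^{-1/2}$.

*AMS subject classifications:* primary 62G15; secondary 62G08, 62G20.

*Keywords:* B-spline; Confidence band; Control variates; Minimax rate; Repeated measures; Semiparametric efficiency.

## 1. Introduction

Longitudinal imaging studies record a curve for each subject at several visits. Curves from one subject are dependent, and their covariance may change from visit to visit. A simultaneous confidence band (SCB) for their common mean must allow for this dependence. The subject of this paper is how much it can gain from it.

For independent, densely observed curves, asymptotically exact SCBs go back to Degras [14] and Cao et al. [7]. Cao and Wang [6] treated repeated curves. Their Theorem 1 states that a spline estimator differs by $o_P(n^{-1/2})$, uniformly, from the infeasible average of all error-free trajectories. Their band therefore has the width of this oracle's band.

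Later work sharpened and extended the theory. Berger et al. [3], following the $L_2$ analysis of Cai and Yuan [5], found the minimax rate in the supremum norm for independent curves:
$$N^{-r}+\{\ln(nN)/(nN)\}^{r/(2r+1)}+n^{-1/2}.\tag{1}$$
Cai and Hu [4] constructed spline bands from sparse to dense designs. Bastian [2] obtained bands of parametric width without a functional central limit theorem. Zhu et al. [24] gave refined estimators and bands in mixed models for longitudinal functional responses. None of these works obtains a rate faster than $n^{-1/2}$, and we know of no efficiency bound for the mean in the model of [6].

The difference between two visits has mean zero at every location, so it can be used to cancel variation in the subject average. We do this with one ridge regression and prove three results.

1. Under weaker assumptions than those of [6], the adjusted estimator attains the efficiency bound for a common continuous mean. Its band is asymptotically narrower than the oracle's at every point, except under an explicit balance condition, when the widths agree (Theorems 1, 2 and 4(a), Corollary 1).
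2. The last term of (1) is not a barrier for repeated data. Over sub-Gaussian classes with predictability exponent $a$, the minimax rate has $n^{-1/2}(n\wedge N)^{-a/2}$ in its place (Theorem 3). The case $a=1$ includes finite-rank models of the kind allowed in [6], provided that no mode of variation is shared by all visits.
3. For sub-Gaussian data with nondegenerate errors, and with $N$ polynomial in $n$ and polynomially above the dense threshold, one band is asymptotically exact in both regimes. Its width is minimax up to a logarithmic factor (Theorem 4(b)).

Several ingredients are borrowed. Covariance adjustment by zero-mean statistics is classical (Rao [20]), and Carrasco and Florens [8] studied a continuum of moment restrictions. The limiting covariance is a shorted operator in the sense of [1]. In Monte Carlo integration, control variates are known to give rates faster than $n^{-1/2}$. Oates et al. [17] use sample splitting and ridge regression, as we do. Portier and Segers [19] use least squares, and Plassier et al. [18] treat many integrands at once. Zhang and Li [23] construct bands after a regression adjustment on auxiliary predictions. Here the controls come from the repeated visits themselves, they are noisy, and there may be many more than $n$ of them. Our main technical step, Lemma A.1, bounds the cost of the regression in any seminorm with no factor for their number.

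Section 2 defines the estimator and Section 3 gives its asymptotic properties. Section 4 calibrates the bands, Section 5 contains examples and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Repeated functional measurements

We observe
$$Y_{ij\ell}=\mu(\ell/N)+\eta_{ij}(\ell/N)+\varepsilon_{ij\ell},\qquad i\le n,\quad j\le m,\quad \ell\le N.\tag{2}$$
As in the asymptotic theory of [6], every subject has $m$ visits; here $m\ge2$ is fixed. Subjects are iid, and we drop the index $i$ for a generic subject. Both the curves $\eta_j$ and the errors may be dependent across visits. Put
$$\bar\eta=m^{-1}\sum_j\eta_j,\qquad G_{jj'}(s,t)=E\,\eta_j(s)\eta_{j'}(t),\qquad \bar G=m^{-2}\sum_{j,j'}G_{jj'}.$$
The oracle of [6] is $\mu+n^{-1}\sum_i\bar\eta_i$, with covariance $\bar G/n$.

Let $\mathcal D$ be the closed linear span in $L_2(P)$ of the contrasts $\eta_j(t)-\eta_m(t)$, $j<m$, $t\in[0,1]$. Let $\Pi$ be the orthogonal projection onto $\mathcal D$, and define
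$$\rho(s)=\bar\eta(s)-\Pi\bar\eta(s),\qquad \Xi(s,t)=E\,\rho(s)\rho(t).$$
The kernel $\bar G-\Xi$ is the covariance of $\Pi\bar\eta$, so it is nonnegative definite. It vanishes if and only if
$$\sum_{j'}G_{j'j}(s,t)\ \text{ does not depend on } j,\quad\text{for all }s,t.\tag{3}$$

### 2.2. Adjusted spline estimators

Consider splines of order $p$ on $K$ equal subintervals of $[0,1]$. Let $S$ map a vector of $N$ grid values to its least squares spline fit. For a function $f$, $Sf$ is the fit to its grid values. With $d=(m-1)N$, set
$$U_i=S\Big(m^{-1}\sum_jY_{ij\cdot}\Big),\qquad Z_i=N^{-1/2}(Y_{ij\ell}-Y_{im\ell})_{j<m,\,\ell\le N}\in\mathbb R^d .$$
The estimator of [6] is the average of the $U_i$. Note that $EZ_i=0$ whatever $\mu$ is.

Split the subjects into a training set $I_0$ of size $n_0$ and an evaluation set $I_1$ of size $n_1=n-n_0$. Let $\bar Z$ be the training mean of the $Z_i$, and let $\hat\Sigma=n_0^{-1}\sum_{I_0}(Z_i-\bar Z)(Z_i-\bar Z)^\top$. The ridge regression of $U$ on $Z$ is the spline-valued map
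$$\hat Az=\frac1{n_0}\sum_{i\in I_0}U_i\,(Z_i-\bar Z)^\top(\hat\Sigma+\lambda)^{-1}z,$$
where $\lambda$ stands for $\lambda I$. Our estimator is
$$\hat\mu=\frac1{n_1}\sum_{i\in I_1}V_i,\qquad V_i=U_i-\hat AZ_i.\tag{4}$$

Throughout, $n_0,N\to\infty$, $n_0\le n/2$, $0<\lambda\le1$ and $2\le K\le c_0N$, where $c_0$ is the constant of Lemma A.3. We use one of two tuning conditions. The first is for data with four moments and the second for sub-Gaussian data.

* **(C1)** $\lambda\ge n_0^{-1/2}$ and $(K\ln K)^2\le Nn_0$.
* **(C2)** Assumption (A4) holds and $\lambda\ge n_0^{-1}$.

## 3. Simultaneous confidence bands

### 3.1. Efficiency at the root-$n$ rate

**Theorem 1.** *Let (A1)–(A3) hold, and suppose that*
$$n_0/n\to0,\qquad\lambda\to0,\qquad n^{1/2}K^{-r}\to0,\qquad K\ln K/N\to0.$$
*Assume either (C1) with $n_0\lambda^2\to\infty$, or (C2) with $n_0\lambda\to\infty$. Then $\sqrt n(\hat\mu-\mu)$ converges weakly in $C[0,1]$ to a centered Gaussian process $\zeta$ with covariance $\Xi$. For each $s$,*
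$$\sqrt n\{\hat\mu(s)-\mu(s)\}=n^{-1/2}\sum_{i=1}^n\rho_i(s)+o_P(1).$$

For $r>1/2$, the conditions involving (C1) can be met whenever
$$N/(n^{1/(2r)}\ln n)\to\infty.\tag{5}$$
Take $n_0=\lfloor n/\ln n\rfloor$ and $\lambda=n^{-1/4}$, and let $Kn^{-1/(2r)}$ diverge slowly. The assumptions of [6] require $N\gg n^{1/(2r)}\ln^2n$ with $r=p$, and they imply ours (Section A.1).

The boundary (5) is the one found in [3], and it cannot be improved. Indeed, Theorem 1 is uniform over the Hölder ball, because $\hat\mu-S\mu$ does not depend on $\mu$. If $N=O(n^{1/(2r)}\ln n)$, the lower bound in Theorem 3 rules out uniform $o_P(n^{-1/2})$ error even when $\eta\equiv0$.

For a continuous weight $w>0$, let $Q(\Xi,w)$ be the $(1-\alpha)$ quantile of $\|\zeta/w\|_\infty$. Define $Q(\bar G,w)$ in the same way from the oracle's limit.

**Corollary 1.** *Under the conditions of Theorem 1, if $\Xi\not\equiv0$, then $\hat\mu\pm n^{-1/2}Q(\Xi,w)w$ is an asymptotically exact $1-\alpha$ SCB. Moreover $Q(\Xi,w)\le Q(\bar G,w)$, with equality if and only if (3) holds.*

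For $w(s)=\bar G(s,s)^{1/2}$, the half-width $n^{-1/2}Q(\bar G,w)w$ is that of the band in [6]. Thus the new band is narrower at every point unless (3) holds.

To state optimality, let $P$ be the law of the error-free curves $(\mu+\eta_j)_{j\le m}$. Let $\mathcal H$ be the linear span of the $\rho(s)$, and put $f_h(s)=E\,h\rho(s)$ for $h\in\mathcal H$.

**Theorem 2.** *Under the conditions of Theorem 1, for each $h\in\mathcal H$ there are laws $P_{n,h}$ of $m$ continuous curves with common mean $\mu_{n,h}=\mu+n^{-1/2}f_h$ and uniformly bounded fourth moments, whose $n$-fold products are contiguous to those of $P$, with the following properties. The law of the errors is kept fixed.*

*(a) For all $C[0,1]$-valued estimators $\tilde\mu_n$, including those that use the error-free curves, and all $c>0$,*
$$\sup_{F\subset\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in F}P_{n,h}\{\sqrt n\|(\tilde\mu_n-\mu_{n,h})/w\|_\infty>c\}\ \ge\ \Pr\{\|\zeta/w\|_\infty>c\}.$$

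*(b) Under every $P_{n,h}$, $\sqrt n(\hat\mu-\mu_{n,h})$ converges weakly to $\zeta$.*

Consequently, no band of half-width $n^{-1/2}cw$ with $c<Q(\Xi,w)$ keeps asymptotic level $1-\alpha$ under all these laws. The perturbations $f_h$ are linear combinations of the functions $\Xi(\cdot,t)$, so they have smoothness $r$ when $\Xi$ does. When $\Xi$ is rougher, the bound concerns procedures that tolerate continuous perturbations of the mean of size $n^{-1/2}$.

### 3.2. Rates faster than root-$n$

If $\Xi\equiv0$, Theorem 1 gives $\|\hat\mu-\mu\|_\infty=o_P(n^{-1/2})$. The rate then depends on how well the contrasts predict $\bar\eta$. Let
$$\Delta=N^{-1/2}\{\eta_j(\ell/N)-\eta_m(\ell/N)\}_{j<m,\,\ell\le N}.$$
For a centered random function $x$ with iid copies $x_i$, and independent standard normal $g_i$, put
$$\|x\|_*=\sup_{k\ge1}E\Big\|k^{-1/2}\sum_{i\le k}g_ix_i\Big\|_\infty.$$
With $\mathbf g\sim N(0,I_d)$, define
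$$\delta(\tau)=\inf_T\big\{\|\bar\eta-T\Delta\|_*+\tau^{1/2}E\|T\mathbf g\|_\infty\big\},\tag{6}$$
where $T$ ranges over linear maps from $\mathbb R^d$ to $C[0,1]$. The first term measures the prediction error. The second measures the predictor's sensitivity to noise of variance $\tau$.

For $a\in[0,1]$, let $\mathcal P_a$ be the class of laws satisfying (A1), (A2), (A4) and
$$\delta(\tau)\le L\tau^{a/2}\quad\text{for }1/N\le\tau\le1 .$$
Taking $T=0$ shows that the last condition holds for $a=0$ whenever $\|\bar\eta\|_*\le L$. Write
$$\nu=(K\ln K/N)^{1/2},\qquad \tau_n=\lambda\vee N^{-1},$$
$$\psi_a=N^{-r}+\Big\{\frac{\ln(nN)}{nN}\Big\}^{r/(2r+1)}+n^{-1/2}(n\wedge N)^{-a/2}.$$

**Theorem 3.** *(a) Under (A1), (A2) and either (C1) or (C2), uniformly over laws with the same constants,*
$$\|\hat\mu-\mu\|_\infty=O_P\big[K^{-r}+n^{-1/2}\{\nu+\delta(\tau_n)\}\big].$$

*(b) Take $n_0=\lfloor n/2\rfloor$, $\lambda=1/n_0$ and $K=\lfloor c_0N\rfloor\wedge\lceil\{nN/\ln(nN)\}^{1/(2r+1)}\rceil$. For every $a\in[0,1]$, $\|\hat\mu-\mu\|_\infty=O_P(\psi_a)$ uniformly over $\mathcal P_a$.*

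*(c) If $L$ is sufficiently large, there is $c>0$ such that*
$$\liminf_{n,N\to\infty}\ \inf_{\tilde\mu}\ \sup_{\mathcal P_a}\Pr(\|\tilde\mu-\mu\|_\infty\ge c\psi_a)\ge1/4 .$$

The rate (1) is the case $a=0$. The estimator in (b) does not use $a$.

## 4. Estimation of the components in the bands

### 4.1. Variances and quantiles

With independent standard normal multipliers $g_i$, let
$$\hat v(s)=\frac1{n_1}\sum_{i\in I_1}\{V_i(s)-\hat\mu(s)\}^2,\qquad \zeta^*=n_1^{-1/2}\sum_{i\in I_1}g_i(V_i-\hat\mu).$$
For a data-based weight $\hat w>0$, let $\hat Q$ be the $(1-\alpha)$ quantile of $\|\zeta^*/\hat w\|_\infty$ given the data. The feasible band is
$$\hat\mu\pm n_1^{-1/2}\hat Q\,\hat w.\tag{7}$$

**Theorem 4.** *(a) Assume the conditions of Theorem 1 and $\Xi\not\equiv0$. Suppose that $\|\hat w-w\|_\infty=o_P(1)$ for a continuous $w>0$. Then $\hat Q\to Q(\Xi,w)$ in probability. The band (7) covers the mean with probability tending to $1-\alpha$, under $P$ and under every $P_{n,h}$.*

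*Moreover, $\hat v(s)$ and the sample variance of the $U_i(s)$, $i\in I_1$, converge uniformly in probability to $\Xi(s,s)$ and $\bar G(s,s)$.*

*(b) Assume (A1), (A2), (A5) and (C2). Suppose that $N\le n^\gamma$ for a fixed $\gamma$ and that $nN\ln n/K^{2r+1}\to0$. Take $\hat w=\hat v^{1/2}$. Uniformly over laws with the same constants, the coverage of (7) tends to $1-\alpha$, and its largest half-width is*
$$O_P\big[(\ln n/n)^{1/2}\{\nu+\delta(\tau_n)\}\big].$$

Part (b) needs neither a lower bound on $\Xi$ nor a functional central limit theorem.

### 4.2. Selecting the tuning parameters

For sub-Gaussian data satisfying (A5), with $n^{1/(2r)+\epsilon}\le N\le n^\gamma$, one choice serves both regimes:
$$n_0=\lfloor n/\ln n\rfloor,\qquad\lambda=\ln^2n/n,\qquad K=\lceil(nN)^{1/(2r+1)}\ln n\rceil .$$
It meets the tuning conditions of Theorem 1 and of Theorem 4(b). On $\mathcal P_a$ we have $\delta(\tau_n)\le L(\ln n)^a(n\wedge N)^{-a/2}$. The studentized band is therefore asymptotically exact with half-width $O_P(\psi_a\ln^{3/2}n)$. For $a>0$ this is smaller than $n^{-1/2}$ by a power of $n$.

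## 5. Examples

### 5.1. Example 1: separable covariance

Let $G_{jj'}=\Omega_{jj'}G$ with $\Omega$ positive definite. The combination of the visits with weights $\Omega^{-1}\mathbf 1/(\mathbf 1^\top\Omega^{-1}\mathbf 1)$ is orthogonal to every contrast, and it differs from $\bar\eta$ by a contrast. Hence
$$\Xi=G/(\mathbf 1^\top\Omega^{-1}\mathbf 1),\qquad \bar G=(\mathbf 1^\top\Omega\mathbf 1)\,G/m^2 .$$
For two uncorrelated visits with standard deviations in the ratio $1:3$, the new band has $0.6$ times the oracle's width. For exchangeable visits, (3) holds and the widths agree.

### 5.2. Example 2: visit-specific principal components

The model of [6] allows finitely many principal components, which may depend on the visit.

**Proposition 1.** *Let (A2) hold for a fixed law of the curves. Suppose that $\eta_j$ takes values in a finite-dimensional space $\mathcal V_j\subset C[0,1]$, with $\bigcap_j\mathcal V_j=\{0\}$. Then $\Xi\equiv0$, and $\delta(\tau)\le C\tau^{1/2}$ for all $\tau>0$ and all large $N$.*

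The condition holds, for instance, when the principal components of two visits are jointly linearly independent. Take $N=n$ and $r=4$, with $\bar G\not\equiv0$. The errors then compare as follows.

| Procedure | Uniform error or half-width |
|---|---|
| Oracle of [6] | exact order $n^{-1/2}$ |
| $\hat\mu$, four moments | $O_P(n^{-3/4})$ |
| $\hat\mu$, sub-Gaussian data | $O_P(n^{-8/9}\ln^{4/9}n)$ |
| Band (7), sub-Gaussian data and (A5) | $O_P(n^{-8/9}\ln^{3/2}n)$ |

The second line is Theorem 3(a) with $n_0=\lfloor n/2\rfloor$, $\lambda=n_0^{-1/2}$ and $K\asymp n^{2/9}$. The third is Theorem 3(b), and the fourth follows from Section 4.2.

If the same independent subject effect is added to every visit, $\Xi$ becomes the covariance of that effect. The rate returns to $n^{-1/2}$, but the visit-specific variation is still removed entirely.

## 6. Conclusions

For repeated functional data, matching the average of the error-free curves is in general not optimal. The relevant covariance is $\Xi$, the part of $\bar G$ that differences between visits cannot explain. When $\Xi$ vanishes and the differences predict the subject average at a polynomial rate, the parametric rate can be improved by a power of $n$ on sufficiently dense grids.

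Our results assume a common mean, a fixed number of visits and a known smoothness exponent $r$. In the regime faster than root-$n$, exact coverage is proved only for sub-Gaussian data, and the width is optimal up to a logarithmic factor. We have not studied finite-sample performance.

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $\|x\|_q=(E|x|^q)^{1/q}$. The modulus of continuity is $\omega_h(f)=\sup_{|s-t|\le h}|f(s)-f(t)|$. Constants $c,C$ may change from line to line and do not depend on $n$ or $N$.

### A.1. Assumptions

* **(A1)** For some $r>0$ and $k=\lceil r\rceil-1$, the function $\mu$ and its derivatives up to order $k$ are bounded by $L$, and $\mu^{(k)}$ is $(r-k)$-Hölder with constant $L$. The spline order satisfies $p\ge r\vee2$.
* **(A2)** The vectors $(\eta_{ij})_{j\le m}$ are iid and centered, with continuous paths and $E\eta_j(s)^4\le L$. The vectors $(\varepsilon_{ij\ell})_{j\le m}$ are centered, independent over $(i,\ell)$, identically distributed over $i$, and independent of the curves. They satisfy $E\varepsilon_{ij\ell}^4\le L$.
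* **(A3)** The law of $(\eta_j)_{j\le m}$ does not depend on $n$, and $\bar\eta$ satisfies the central limit theorem in $C[0,1]$.
* **(A4)** Every linear combination $x$ of the $\eta_j(\ell/N)$, and every linear combination $x$ of the $\varepsilon_{1j\ell}$, satisfies $\|x\|_{\psi_2}\le L\|x\|_2$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
* **(A5)** For all $\ell$, $\operatorname{cov}\{(\varepsilon_{1j\ell})_{j\le m}\}\succeq L^{-1}I$.

Assumption (A3) is necessary for the oracle itself to have a Gaussian limit in $C[0,1]$. Assumption (A4) holds for Gaussian data. Under (A4), linear combinations of the centered observations satisfy the same bound with constant $\sqrt2L$, by independence.

In [6], $\eta_j=\sum_k\xi_{jk}\phi_{jk}$ with continuous $\phi_{jk}$, $\sum_k\|\phi_{jk}\|_\infty<\infty$, and unit-variance scores. Scores and errors have more than four moments; we read these bounds as uniform. This gives (A2). It also gives (A3), because
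$$E\,\omega_h\Big(n^{-1/2}\sum_i\bar\eta_i\Big)\le m^{-1}\sum_{j,k}\omega_h(\phi_{jk})\to0\quad\text{as }h\to0 .$$

### A.2. Error decomposition and proofs of the main results

Write $E_0$ for expectation given the training sample, and $E_g$ for expectation over the multipliers given all the data. For $t\in\{0,1\}$, put $\mathbb G_tx=n_t^{-1/2}\sum_{i\in I_t}g_ix_i$. Let $\Sigma=\operatorname{cov}Z$, $e_i=Z_i-\Delta_i$ and $\bar\varepsilon_{i\ell}=m^{-1}\sum_j\varepsilon_{ij\ell}$. Define
$$\hat\kappa=\|(\Sigma+\lambda)^{1/2}(\hat\Sigma+\lambda)^{-1}(\Sigma+\lambda)^{1/2}\|,$$
$$W_i=V_i-S\mu,\qquad \bar W=n_1^{-1/2}\sum_{i\in I_1}W_i=\sqrt{n_1}(\hat\mu-S\mu).$$
Given the training sample, the $W_i$, $i\in I_1$, are iid and centered.

We repeatedly use a standard Gaussian comparison. If $x,y$ are centered Gaussian vectors with $\operatorname{cov}x\preceq b\operatorname{cov}y$, then for every seminorm $\|\cdot\|_\circ$,
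$$E\|x\|_\circ\le b^{1/2}E\|y\|_\circ.\tag{A.1}$$
To see this, add an independent Gaussian vector to $x$ and apply Jensen's inequality. Symmetrization [16, Lemmas 4.5 and 6.3] and (A.1) give
$$E_0\|\bar W\|_\circ\le(2\pi)^{1/2}E_0\|\mathbb G_1W\|_\circ,\qquad E_g\|\zeta^*\|_\circ\le E_g\|\mathbb G_1W\|_\circ.\tag{A.2}$$
The second inequality holds because $\zeta^*$ is $\mathbb G_1W$ with centered multipliers.

**Lemma A.1.** *Assume (A2) and either (C1) or (C2). For a deterministic linear map $T:\mathbb R^d\to C[0,1]$, put*
$$R_i=S(\bar\eta_i-T\Delta_i)-STe_i+S\bar\varepsilon_i.$$
*For every seminorm on the spline space,*
$$E_0\|\mathbb G_1W\|_\circ\le E\|\mathbb G_1R\|_\circ+C\hat\kappa^{1/2}\big\{E_g\|\mathbb G_0R\|_\circ+\lambda^{1/2}E\|ST\mathbf g\|_\circ\big\}.$$

**Proof.** We have $U_i=S\mu+STZ_i+R_i$. Let $\hat A_R$ be $\hat A$ with $R_i$ in place of $U_i$. Since $\sum_{I_0}(Z_i-\bar Z)=0$, we have $\hat A=ST\hat\Sigma(\hat\Sigma+\lambda)^{-1}+\hat A_R$. Hence
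$$W_i=R_i+\lambda ST(\hat\Sigma+\lambda)^{-1}Z_i-\hat A_RZ_i .$$

Let $x=(\hat\Sigma+\lambda)^{-1/2}\mathbb G_1Z$. Let $M$ be the $n_0\times d$ matrix with rows $n_0^{-1/2}(Z_i-\bar Z)^\top(\hat\Sigma+\lambda)^{-1/2}$. Then
$$\mathbb G_1W=\mathbb G_1R+\lambda^{1/2}ST\{\lambda^{1/2}(\hat\Sigma+\lambda)^{-1/2}x\}-n_0^{-1/2}\sum_{i\in I_0}(Mx)_iR_i.$$
Both $\lambda^{1/2}(\hat\Sigma+\lambda)^{-1/2}$ and $M$ are contractions, the latter because $M^\top M=\hat\Sigma(\hat\Sigma+\lambda)^{-1}$.

Given all the data, $x$ is centered Gaussian. Its covariance has norm at most $\hat\kappa\Lambda_1(Z)$, with $\Lambda_1$ as in Lemma A.5. By (A.1), the $E_g$-expectations of the seminorms of the last two terms are at most $\{\hat\kappa\Lambda_1(Z)\}^{1/2}$ times $\lambda^{1/2}E\|ST\mathbf g\|_\circ$ and $E_g\|\mathbb G_0R\|_\circ$, respectively. Finally, $\Lambda_1(Z)$ is independent of the training sample and has bounded mean. $\square$

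**Lemma A.2.** *Under the conditions of Theorem 1, for each $s$ and $i\in I_1$, $E_0\{W_i(s)-\rho_i(s)\}^2=o_P(1)$.*

**Proof.** Put $u=U(s)-S\mu(s)$. By (A2), the $\eta_j$ are continuous in mean square. Apply Lemma A.3 to the functions $t\mapsto E\,y\bar\eta(t)$ with $\|y\|_2\le1$. This gives $\|S\bar\eta(s)-\bar\eta(s)\|_2\to0$. Also $E\{S\bar\varepsilon(s)\}^2\le CK/N$. Thus $\|u-\bar\eta(s)\|_2\to0$. Lemma A.3 also gives $\|u\|_4\le C$.

*The population regression.* The vector $b=(\Sigma+\lambda)^{-1}E(uZ)$ minimizes $J(b')=E(u-b'^\top Z)^2+\lambda|b'|^2$.

Approximate $\Pi\bar\eta(s)$ in $L_2(P)$ by a finite linear combination of contrasts. Replace each $\eta_j(t)-\eta_m(t)$ in it by the average of $Y_{j\ell}-Y_{m\ell}$ over the grid points within a small fixed distance $h$ of $t$. The result has the form $b'^\top Z$, with $|b'|$ bounded as $N\to\infty$. Its noise variance is $O\{(Nh)^{-1}\}$. Since $\lambda\to0$ and the approximations can be made arbitrarily accurate,
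$$\limsup J(b)\le\Xi(s,s).$$
On the other hand, $\rho(s)$ is orthogonal to $b^\top Z$ and to $\Pi\bar\eta(s)$, so
$$E\{\bar\eta(s)-b^\top Z\}^2=\Xi(s,s)+E\{\Pi\bar\eta(s)-b^\top Z\}^2 .$$
It follows that $\|b^\top Z-\Pi\bar\eta(s)\|_2\to0$.

*The estimated regression.* Write $(\hat Az)(s)=\hat b^\top z$ and $x_i=u_i-b^\top Z_i$. Then $E(xZ)=\lambda b$. With $\bar x$ the training mean,
$$(\hat\Sigma+\lambda)(\hat b-b)=\frac1{n_0}\sum_{i\in I_0}\{x_iZ_i-E(xZ)\}-\bar x\bar Z .$$
Since $E|Z|^4\le C$, the right side has norm $O_P(n_0^{-1/2}\|x\|_4)$. Also $\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\|\le(\hat\kappa/\lambda)^{1/2}$. Lemma A.5 therefore gives
$$|\Sigma^{1/2}(\hat b-b)|=O_P\{(n_0\lambda)^{-1/2}\|x\|_4\}.$$
The inequality $J(b)\le Eu^2\le C$ gives $\|x\|_2\le C$ and $|b|\le C\lambda^{-1/2}$. Hence $\|x\|_4\le C\lambda^{-1/2}$ in general, and $\|x\|_4\le C$ under (A4). In either case of Theorem 1, $|\Sigma^{1/2}(\hat b-b)|=o_P(1)$. Since $W_i(s)=u_i-\hat b^\top Z_i$, the lemma follows. $\square$

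**Proof of Theorem 1.** By Lemma A.3, $\sqrt n\|S\mu-\mu\|_\infty\to0$. Lemma A.2 and the conditional Chebyshev inequality give
$$\bar W(s)=n_1^{-1/2}\sum_{i\in I_1}\rho_i(s)+o_P(1).$$
Since $n_1/n\to1$, this proves the expansion and the finite-dimensional convergence.

For tightness we use two facts from [16, Section 10.1]. Multiplication by an independent standard normal variable preserves the central limit theorem in a separable Banach space. Under that theorem, the normalized sums are bounded in $L_q$ for every $q<2$. By (A3), tightness and uniform integrability,
$$\varpi(h):=\sup_kE\,\omega_h\Big(k^{-1/2}\sum_{i\le k}g_i\bar\eta_i\Big)\to0\quad\text{as }h\to0.$$
Take $T=0$ in Lemma A.1. Lemmas A.3 and A.4 give
$$E\,\omega_h(\mathbb G_tR)\le\varpi(h)+C\varpi(1/K)+C\nu,\qquad t=0,1.$$
Since $\hat\kappa=O_P(1)$, for every $\epsilon>0$,
$$\lim_{h\to0}\limsup_n\Pr\{E_0\,\omega_h(\mathbb G_1W)>\epsilon\}=0.\tag{A.3}$$
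By (A.2) and Markov's inequality, $\bar W$ is asymptotically equicontinuous. $\square$

**Proof of Corollary 1.** The norm of a nonzero centered Gaussian element of $C[0,1]$ has a distribution function that is continuous and strictly increasing on $[0,\infty)$ [11, Theorem 11.1]. Coverage follows from Theorem 1.

The oracle's limit has the law of $\zeta+\zeta'$, where $\zeta'$ is independent of $\zeta$ and has covariance $\bar G-\Xi$. The process $\zeta'$ has a continuous version, because its covariance is dominated by $\bar G$. Let $\mathcal B=\{f:\|f/w\|_\infty\le Q(\Xi,w)\}$. Anderson's inequality gives $\Pr(\zeta+f\in\mathcal B)\le1-\alpha$ for every $f$. This probability tends to zero as $\|f\|_\infty\to\infty$.

If (3) fails, $\|\zeta'\|_\infty$ has unbounded support. Hence $\Pr(\zeta+\zeta'\in\mathcal B)<1-\alpha$, and $Q(\bar G,w)>Q(\Xi,w)$. If (3) holds, the two limits coincide. $\square$

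**Proof of Theorem 2.** Fix $h\in\mathcal H$. Since $\eta_j(s)-\rho(s)\in\mathcal D$, we have $E\,h\eta_j(s)=f_h(s)$ for every $j$.

Let $h_n$ be $h\mathbf 1(|h|\le\sqrt n/4)$ minus its mean, and let $P_n'=(1+n^{-1/2}h_n)P$. The density lies in $[1/2,3/2]$. Under $P'_n$, visit $j$ has mean $\mu_{n,h}-n^{-1/2}q_{nj}$, where
$$q_{nj}(s)=E\{h\mathbf 1(|h|>\sqrt n/4)\eta_j(s)\}.$$
These functions are continuous. Hölder's inequality and $Eh^2<\infty$ give
$$\|q_{nj}\|_\infty\le L^{1/4}\|h\mathbf 1(|h|>\sqrt n/4)\|_{4/3}=o(n^{-1/4}).$$

We restore the common mean with a small point mass. Put $u_n=n^{1/4}\max_j\|q_{nj}\|_\infty\to0$ and $\pi_n=u_n/n$. If $u_n=0$, let $P_{n,h}=P_n'$. Otherwise let $P_{n,h}$ be the mixture of $P_n'$, with weight $1-\pi_n$, and the point mass at
$$\big(\mu_{n,h}+(1-\pi_n)\pi_n^{-1}n^{-1/2}q_{nj}\big)_{j\le m}.$$
Every visit now has mean exactly $\mu_{n,h}$. The point mass contributes at most $\pi_n^{-3}n^{-2}\max_j\|q_{nj}\|_\infty^4=u_n$ to the fourth central moments.

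Since $n\pi_n\to0$, the $n$-fold products of $P_{n,h}$ and $P_n'$ have total variation distance tending to zero. Since $h_n\to h$ in $L_2(P)$, the log-likelihood ratio against $P$ is
$$n^{-1/2}\sum_ih_i-\tfrac12Eh^2+o_P(1),$$
where $h_i$ is the value of $h$ for subject $i$. The family is thus locally asymptotically normal, and contiguity follows.

The parameter has the bounded linear derivative $h\mapsto f_h$. Its adjoint sends a signed measure $\sigma$ to $\int\rho\,d\sigma$, whose squared norm is $\operatorname{var}\int\zeta\,d\sigma$. In this situation, the local asymptotic minimax theorem [22, Theorem 3.11.5] bounds the risk for any subconvex loss from below by the expected loss of $\zeta$. The loss $\mathbf 1(\|\cdot/w\|_\infty>c)$ gives (a).

By Theorem 1, $\sqrt n(\hat\mu-\mu)$ and $n^{-1/2}\sum_ih_i$ have a joint Gaussian limit with cross-covariance $f_h$. Le Cam's third lemma gives (b). $\square$

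**Proof of Theorem 3.** *(a) and (b).* The matrix $\operatorname{cov}e$ is block diagonal and is bounded by $CN^{-1}I$. Given the data, $\mathbb G_te$ therefore has covariance at most $C\tau_n\Lambda_t(e)I$. By (A.1) and Lemmas A.3–A.5,
$$E\|\mathbb G_tR\|_\infty\le C\big\{\|\bar\eta-T\Delta\|_*+\tau_n^{1/2}E\|T\mathbf g\|_\infty+\nu\big\}.$$
Choose $T$ within $\nu$ of the infimum in (6). Lemma A.1 yields
$$E_0\|\mathbb G_1W\|_\infty=O_P\{\nu+\delta(\tau_n)\}.\tag{A.4}$$
Together with (A.2) and $\|S\mu-\mu\|_\infty\le CK^{-r}$, this proves (a). Substituting the stated tuning proves (b).

*(c).* It suffices to treat each term of $\psi_a$ separately. All errors are taken to be independent standard normal. Steps 1 and 2 are standard; compare [3].

*Step 1.* Let $\eta\equiv0$. The zero function and a smooth bump of height $cN^{-r}$ supported in $(0,1/N)$ both satisfy (A1). They give the same distribution of the data. This proves the bound for the first term.

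*Step 2.* Put $h=\{\ln(nN)/(nN)\}^{1/(2r+1)}$. If $h\le1/N$, Step 1 applies. Otherwise keep $\eta\equiv0$ and take $\lfloor1/h\rfloor$ disjoint smooth bumps of width $h$ and height $ch^r$. Each has Kullback–Leibler divergence from the zero mean at most
$$mc^2nNh^{2r+1}=mc^2\ln(nN).$$
Since $\ln(1/h)\asymp\ln(nN)$, Fano's method [21, Theorem 2.5] gives the bound for the second term when $c$ is small.

*Step 3: $N\le4n$.* Let every $\eta_{ij}$ be the constant function $N^{-a/2}\xi_i$, with $\xi_i$ standard normal. Taking $T=0$ gives $\delta(\tau)\le N^{-a/2}\le\tau^{a/2}$ for $\tau\ge1/N$. The constant means $0$ and $cn^{-1/2}N^{-a/2}$ give distributions with divergence at most $c^2/2$. Pinsker's inequality gives the bound for the third term.

*Step 4: $N>4n$.* Put $k=4n$, and choose $k$ disjoint blocks of $\lfloor N/k\rfloor$ grid points each. Let $\chi_t$ be the piecewise linear interpolant of the indicator of block $t$. For $\xi\sim N(0,I_k)$ and $\theta\in\mathbb R^k$, put
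$$D=\sum_t\xi_t\chi_t,\qquad\bar\eta\equiv k^{-a/2}\theta^\top\xi,$$
$$\eta_1=\bar\eta+D,\qquad\eta_2=\bar\eta-D,\qquad\eta_j=\bar\eta\quad(j>2).$$

Suppose that $|\theta|\le2$. The curves are Gaussian with bounded variance. The contrast $\eta_1-\eta_m$ equals $D$ or $2D$, so its block averages recover $\xi$. This gives a map $T$ with $T\Delta=\bar\eta$ and
$$E\|T\mathbf g\|_\infty\le k^{-a/2}|\theta|\,(N/\lfloor N/k\rfloor)^{1/2}\le3k^{(1-a)/2}.$$
Comparing with $T=0$,
$$\delta(\tau)\le3k^{-a/2}\min\{1,(k\tau)^{1/2}\}\le3\tau^{a/2}.$$
These laws therefore belong to $\mathcal P_a$ when $L$ is large.

Let $\mu$ be a constant $u$, and give $\theta$ the prior $N(0,I_k/k)$. The data are a function of the errors, the $n\times k$ matrix $X$ with rows $\xi_i^\top$, and $y=u\mathbf 1+k^{-a/2}X\theta$. Under the mixture,
$$y\mid X\sim N(u\mathbf 1,\ k^{-a-1}XX^\top).$$
The inverse Wishart mean is $E(XX^\top)^{-1}=I/(k-n-1)$. Hence the divergence between the mixtures with means $u$ and $0$ is at most
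$$\frac{u^2k^{a+1}n}{2(k-n-1)}\le u^2nk^a .$$

Take $u=cn^{-1/2}k^{-a/2}$. By Pinsker's inequality, under one of the two mixtures any estimator has error at least $u/2$ with probability at least $(1-c)/2$. The prior probability of $|\theta|>2$ tends to zero, which completes the proof. $\square$

**Proof of Theorem 4.** *(a).* By Lemma A.2 and the law of large numbers, the conditional covariance of $\zeta^*$ converges to $\Xi$ pointwise in probability. By (A.2) and (A.3), $\zeta^*$ is conditionally asymptotically equicontinuous in probability. Its conditional law therefore converges weakly in probability to that of $\zeta$.

The distribution function of $\|\zeta/w\|_\infty$ is continuous and strictly increasing, so $\hat Q\to Q(\Xi,w)$. Coverage follows from Theorem 1, and under $P_{n,h}$ from contiguity and Theorem 2(b).

For the variances, note that
$$\omega_h(\hat v^{1/2})\le(\pi/2)^{1/2}E_g\,\omega_h(\zeta^*).$$
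The pointwise convergence of $\hat v$ is therefore uniform. The same argument without the adjustment applies to the $U_i$.

*(b).* We use the following results of Chernozhukov et al. [10, Proposition 2.1, Corollary 4.2 and Lemma A.1]. Consider $n_1$ iid centered vectors of dimension at most $n^C$, with unit coordinate variances and bounded coordinate $\psi_2$-norms. Let $F$ be the distribution function of the largest absolute coordinate of a centered Gaussian vector with the same covariance. Then:

* the largest absolute coordinate of the normalized sum has Kolmogorov distance $o(1)$ from $F$;
* its Gaussian multiplier version has conditional Kolmogorov distance $o_P(1)$ from $F$;
* $F$ is Lipschitz with constant $C(\ln n)^{1/2}$.

These bounds depend only on the stated constants.

*Variance.* Given the training sample,
$$W_i(s)=\sum_{j,\ell}a_{j\ell}(s)\{Y_{ij\ell}-\mu(\ell/N)\},\qquad\sum_ja_{j\ell}(s)=\beta_\ell(s),$$
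where $\beta_\ell(s)$ are the weights of Lemma A.3. The second identity holds because the coefficients of a contrast sum to zero. By (A5), the Cauchy–Schwarz inequality and Lemma A.3,
$$v(s):=E_0W_i(s)^2\ge(mL)^{-1}\sum_\ell\beta_\ell(s)^2\ge cK/N.\tag{A.5}$$
By (A4), $W_i(s)/v(s)^{1/2}$ has bounded conditional $\psi_2$-norm.

*Discretization.* Since the matrix $M$ of Lemma A.1 is a contraction,
$$\|\hat Az\|_\infty^2\le\lambda^{-1}|z|^2\,n_0^{-1}\sum_{I_0}\|U_i-S\mu\|_\infty^2.$$
Also $E\|U-S\mu\|_\infty^2\le CN$, so $E_0\|W_i\|_\infty^2=O_P(nN)$. Every spline $f$ is Lipschitz with constant $CK\|f\|_\infty$. With probability tending to one, the functions $v^{1/2}$, $\hat v^{1/2}$, $\bar W$ and $\zeta^*$ are therefore bounded by $n^C$ and are $n^C$-Lipschitz.

By (A.5), there is a deterministic grid $\mathcal T$ of polynomial size with the following property. With probability tending to one, the suprema of $|\bar W|/v^{1/2}$, $|\zeta^*|/v^{1/2}$ and $|\hat v/v-1|$ differ from their maxima over $\mathcal T$ by at most $1/n$. Bernstein's inequality and union bounds over $\mathcal T$ give
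$$\|\hat v/v-1\|_\infty=O_P\{(\ln n/n)^{1/2}\},\qquad \|\bar W/v^{1/2}\|_\infty+\|\zeta^*/v^{1/2}\|_\infty=O_P\{(\ln n)^{1/2}\}.$$

*Coverage.* By (A.5), the standardized bias is at most $C(nN/K^{2r+1})^{1/2}=o\{(\ln n)^{-1/2}\}$. Consequently
$$\sqrt{n_1}\,\|(\hat\mu-\mu)/\hat v^{1/2}\|_\infty=\max_{\mathcal T}|\bar W|/v^{1/2}+o_P\{(\ln n)^{-1/2}\},$$
$$\|\zeta^*/\hat v^{1/2}\|_\infty=\max_{\mathcal T}|\zeta^*|/v^{1/2}+o_P\{(\ln n)^{-1/2}\}.$$
Apply the three quoted results, given the training sample, to $(W_i(s)/v(s)^{1/2})_{s\in\mathcal T}$. The Lipschitz bound on $F$ absorbs both remainders.

Thus, for every small $\epsilon>0$, with probability tending to one,
$$F^{-1}(1-\alpha-\epsilon)\le\hat Q\le F^{-1}(1-\alpha+\epsilon).$$
Both bounds depend only on the training sample. The coverage is therefore within $\epsilon+o(1)$ of $1-\alpha$.

*Width.* The same bounds give $\hat Q=O_P\{(\ln n)^{1/2}\}$. Moreover,
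$$\|\hat v^{1/2}\|_\infty\le(\pi/2)^{1/2}E_g\|\zeta^*\|_\infty=O_P\{\nu+\delta(\tau_n)\}$$
by (A.2) and (A.4). All the bounds are uniform over the stated laws. $\square$

**Proof of Proposition 1.** Fix a Euclidean norm on $\mathcal V=\prod_j\mathcal V_j$. The quadratic forms
$$N^{-1}\sum_{j<m}\sum_\ell(f_j-f_m)^2(\ell/N)$$
converge to $\sum_{j<m}\int(f_j-f_m)^2$. The limit is positive definite because $\bigcap_j\mathcal V_j=\{0\}$.

For large $N$, the map from $f\in\mathcal V$ to its scaled grid contrasts therefore has a left inverse of bounded norm. Composing this inverse with $f\mapsto m^{-1}\sum_jf_j$ gives $T$ with $T\Delta=\bar\eta$. The rank and norm of $T$ are bounded, so $E\|T\mathbf g\|_\infty\le C$. This bounds $\delta$. It also shows that $\bar\eta(s)\in\mathcal D$, so $\Xi\equiv0$. $\square$

### A.3. Technical lemmas

Let $\mathbf B=(B_J)$ be the normalized B-spline basis. Write
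$$Sy=\sum_JB_J\sum_\ell\beta_{J\ell}y_\ell=\sum_\ell\beta_\ell(\cdot)y_\ell.$$

**Lemma A.3.** *There is $c_0=c_0(p)>0$ such that, for $K\le c_0N$,*
$$\sum_\ell|\beta_{J\ell}|\le C,\qquad|\beta_{J\ell}|\le CK/N,\qquad cK/N\le\sum_\ell\beta_\ell(s)^2\le CK/N.$$
*For continuous $f$, $\|Sf\|_\infty\le C\|f\|_\infty$ and $\|Sf-f\|_\infty\le C\omega_{1/K}(f)$. Under (A1), $\|S\mu-\mu\|_\infty\le CK^{-r}$.*

**Proof.** Let $H=\int\mathbf B\mathbf B^\top$ and $\hat H=N^{-1}\sum_\ell\mathbf B(\ell/N)\mathbf B(\ell/N)^\top$. In the maximum row-sum norm, $H$ is $O(1/K)$ and $H^{-1}$ is $O(K)$ [12].

The matrix $\hat H-H$ is banded with entries $O(1/N)$, because products of B-splines have bounded variation. For small $c_0$, the same two bounds hold for $\hat H$. By symmetry they also hold in the spectral norm. Now use
$$\beta_{J\ell}=N^{-1}\{\hat H^{-1}\mathbf B(\ell/N)\}_J,\qquad\sum_\ell\beta_\ell(s)^2=N^{-1}\mathbf B(s)^\top\hat H^{-1}\mathbf B(s),$$
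together with $1/p\le|\mathbf B(s)|^2\le1$ and $\sum_\ell B_J(\ell/N)\le CN/K$. This proves the bounds on the weights.

The operator $S$ is thus bounded and reproduces splines. The remaining claims follow from the Jackson bounds $C\omega_{1/K}(f)$ and $CK^{-r}$ for best spline approximation [13, Chapter XII]. $\square$

**Lemma A.4.** *Under (A2) and either (C1) or (C2), $E\|\mathbb G_tS\bar\varepsilon\|_\infty\le C\nu$ for $t=0,1$.*

**Proof.** The supremum of a spline is at most its largest absolute coefficient. The $J$th coefficient here is
$$n_t^{-1/2}\sum_{i,\ell}g_i\beta_{J\ell}\bar\varepsilon_{i\ell}.$$
Given the multipliers, its summands are independent, with total variance at most $C(K/N)n_t^{-1}\sum_ig_i^2$. Under (C2) they are sub-Gaussian, and the usual maximal inequality gives the result.

Under (C1), use [9, Lemma 8]. For a sum of independent centered vectors in $\mathbb R^k$, $k\ge2$, it bounds the expected largest absolute coordinate by
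$$C\{\sigma(\ln k)^{1/2}+\|M_*\|_2\ln k\}.$$
Here $\sigma^2$ is the largest coordinate variance of the sum, and $M_*$ is the largest absolute entry of any summand. Apply this given the multipliers and then average over them. Fourth moments give $\|M_*\|_2\le C(K/N)n_t^{-1/2}(n_tN)^{1/4}$. The bound becomes
$$C\nu+CK\ln K\,N^{-3/4}n_t^{-1/4},$$
which is at most $C\nu$ by (C1). $\square$

**Lemma A.5.** *For $x\in\{Z,e\}$ and $t\in\{0,1\}$, put*
$$\Lambda_t(x)=\Big\|(\operatorname{cov}x+\lambda)^{-1/2}\Big(n_t^{-1}\sum_{i\in I_t}x_ix_i^\top\Big)(\operatorname{cov}x+\lambda)^{-1/2}\Big\|.$$
*Under (A2) and either (C1) or (C2), $E\Lambda_t(x)\le C$ and $\hat\kappa=O_P(1)$, uniformly over laws with the same constants.*

**Proof.** Jensen's inequality gives $E|x|^4\le C$. The sample second-moment matrix is therefore within $Cn_t^{-1/2}$ of $\operatorname{cov}x$ in expected Frobenius norm. Likewise $E\|\hat\Sigma-\Sigma\|\le Cn_0^{-1/2}$. Under (C1), both claims follow, since $\hat\kappa\le1+\|\hat\Sigma-\Sigma\|/\lambda$.

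Under (C2), the vector $y=(\operatorname{cov}x+\tau)^{-1/2}x$ is sub-Gaussian relative to its covariance. That covariance is at most $I$ and has trace at most $C/\tau$. By Koltchinskii and Lounici [15, Theorem 9], for $k$ independent copies and $u\ge1$, with probability at least $1-e^{-u}$,
$$\Big\|k^{-1}\sum_iy_iy_i^\top-\operatorname{cov}y\Big\|\le C(z^{1/2}+z),\qquad z=(\tau^{-1}+u)/k.\tag{A.6}$$
Taking $\tau=\lambda$ and integrating over $u$ gives $E\Lambda_t(x)\le C$.

To bound $\hat\kappa$, form $k=\lfloor n_0/2\rfloor$ disjoint pairs of training subjects. The differences $(Z_i-Z_{i'})/\sqrt2$ are iid and sub-Gaussian, with covariance $\Sigma$. Their second-moment matrix $\Sigma'$ satisfies $\hat\Sigma\succeq\Sigma'/3$.

Apply (A.6) to these differences with $\tau=C_1\lambda$ and $u=k/C_1$, where $C_1\ge1$ is a large constant. Then $z\le4/C_1$. With probability tending to one, $\Sigma'+\tau\succeq(\Sigma+\tau)/2$, and hence
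$$\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/(6C_1).$$
On this event $\hat\kappa\le6C_1$. $\square$
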